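\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\newcounter{rem}
\newcommand{\rem}{\refstepcounter{rem}\smallskip\noindent\emph{Remark \arabic{rem}:} }
\newcounter{tc}
\newcommand{\testcase}{\refstepcounter{tc}\smallskip\noindent\emph{Test Case \arabic{tc}:} }
\def\C{\mathbb C}\def\E{\mathbb E}
\def\vol{\operatorname{vol}}\def\diag{\operatorname{diag}}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bF{\mathbf F}
\def\bG{\mathbf G}\def\bH{\mathbf H}\def\bI{\mathbf I}\def\bP{\mathbf P}
\def\bQ{\mathbf Q}\def\bR{\mathbf R}\def\bU{\mathbf U}\def\bW{\mathbf W}
\def\bX{\mathbf X}\def\bPi{\mathbf\Pi}\def\bDe{\mathbf\Delta}
\def\ba{\mathbf a}\def\bb{\mathbf b}\def\bc{\mathbf c}\def\bh{\mathbf h}
\def\bs{\mathbf s}\def\bx{\mathbf x}\def\by{\mathbf y}\def\bz{\mathbf z}
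\def\cA{\mathcal A}\def\cE{\mathcal E}\def\cH{\mathcal H}
\def\cU{\mathcal U}\def\cX{\mathcal X}

\begin{document}
\title{Exact Diversity of Least-Squares Detection in Block-Precoded Multiple Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the small-packet uplink of Xie, Yin, Chen and Wang, each user spreads $d$
symbols over $T$ time slots, and a base station with $M$ antennas separates $K$
users by least squares. We ask how much receive diversity survives this
separation in Rayleigh fading. We find the largest diversity order for all
parameters, including unequal packet lengths, and prove that almost every
choice of precoders attains it. When $T\ge 2d$ and $Kd\le MT$, it equals
$\min\{M,MT-Kd+1\}$. Zero-forcing can therefore keep the full diversity $M$
while the users fill all but $M-1$ of the $MT$ signal dimensions, whereas time
sharing loses one order for each additional simultaneous stream. Optimally
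ordered interference cancellation does not raise the outage exponent. We also
give explicit Fourier precoders that have full diversity at a slightly lower
load, and we determine the diversity of least-squares support search when the
active users are unknown.
\end{abstract}

\begin{IEEEkeywords}
small packet, precoding, diversity order, zero-forcing, block-sparsity,
smallest singular value, interference cancellation
\end{IEEEkeywords}

\section{Introduction}
A short packet usually sees only one realization of the fading channel. Its
protection against fading then comes from the antennas of the base station
(BS). The BS also needs these antennas to separate the users, and for a linear
receiver the two uses compete. Zero-forcing detection of $K$ users with $M$
antennas has diversity order only $M-K+1$ \cite{winters,jiang}.

Xie, Yin, Chen and Wang \cite{xie} proposed that user $n$ multiply its packet
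by a fixed $T\times d$ matrix $\bP_n$. With channel vector $\bh_n$, that user
contributes the block $\bP_n\otimes\bh_n$ to a dictionary with $MT$ rows. Their
receivers are block orthogonal matching pursuit (BOMP) and a variant with
interference cancellation (IC). Both select up to $K\le MT/d$ blocks and apply
least squares (LS). The LS error bound in \cite[Theorem 1]{xie} rests on block
coherence. With the coherence reported there for $(M,T,d)=(8,1000,200)$, it
applies only to $K\le2$, although the simulations use $K=35$.

This paper asks what diversity order the LS step has, and which precoders make
it largest. The selected matrix has size $MT\times Kd$ but depends on only $MK$
random variables, so the usual Wishart calculation does not apply.

Our results are the following.
\begin{enumerate}
\item \emph{Exact diversity order:} We determine the optimum over all precoders,
for all numbers of users and antennas and all packet and frame lengths. Almost
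all precoders attain it. For $M,K\ge2$, full diversity is possible if and only
if $2d\le T$ and $Kd\le MT-M+1$.

\item \emph{Effect of cancellation:} Perfect IC in the best channel-dependent
order has the same optimal outage exponent as plain LS.

\item \emph{Explicit precoders:} We prove a rank criterion for fixed precoders.
It shows that groups of $d$ subcarriers with distinct fractional frequency
offsets have full diversity close to the load limit.

\item \emph{Unknown activity:} Exhaustive LS search for $K$ active users loses
at most one order of diversity, and loses none if $Kd\le MT-M$.
\end{enumerate}

The diversity of linear receivers without precoding is well understood
\cite{winters,jiang,kumar,mehana}. In particular, ordered cancellation does not
improve it \cite{jiang}. Space-time codes with full diversity under linear
detection were constructed in \cite{liu,shang}. Their criterion requires
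invertibility for every nonzero channel and limits the symbol rate to one
\cite{shang}. For multiple access, the cancellation schemes analyzed in
\cite{kazem} give up one receive antenna per interferer. Ismail and Alouini
\cite{ismail} give full-diversity schemes in which the other users are
projected out and each packet is then decoded by maximum likelihood. They impose
a rank condition on a single receive antenna, which keeps the sum symbol rate
below $K/(K-1)$. Ganji and Jafarkhani \cite{ganji} obtain full diversity with
zero-forcing from timing offsets and oversampling, which add receive
dimensions. In comparison, we reach full diversity at sum symbol rates up to
$M-(M-1)/T$ with symbol-by-symbol decisions, and we show that this limit is
exact. Lattice reduction \cite{taher} and integer forcing \cite{zhan} reach
full diversity by changing the detector, while we keep the LS detector.

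Multi-antenna spreading has also been studied in the large-system limit
\cite{hanly}, and inverse-polynomial lower bounds on the smallest singular
value of Khatri--Rao products are known from smoothed analysis \cite{bhaskara}.
Neither gives the exact tail exponent at fixed size with one factor fixed. To
our knowledge, that exponent was not known in general even for $d=1$. Our proof
counts scales in the spirit of Zheng and Tse \cite{zheng}. The analysis of the
explicit precoders uses the folded Wronskian argument of Guruswami and Kopparty
\cite{gk}.

Section~\ref{model} fixes the model and Section~\ref{receivers} defines the
receivers. Section~\ref{guarantees} contains the theorems, which
Section~\ref{numerical} evaluates. Section~\ref{discussion} discusses their
scope, and Section~\ref{conclusion} concludes. The two longer proofs are in the
appendices.

Notation: We write $[K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. The Euclidean and
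spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and
$\sigma(\bA)=\min_{\|\bs\|=1}\|\bA\bs\|$. A set of users used as a subscript
selects the corresponding blocks. The positive constants $c$ and $C$ may change
from line to line. They never depend on the signal-to-noise ratio (SNR) $\rho$
or on the parameters $\epsilon$ and $\ell$ below.

\section{System Model}\label{model}
There are $K$ single-antenna users and $M$ antennas at the BS. User $n$ has a
packet $\bs_n\in\C^{d_n}$, where $1\le d_n\le T$, and sends $\bP_n\bs_n$ during
a frame of $T$ slots. The stacked received samples are
\begin{equation}\label{eq:model}
\by=\sqrt\rho\,\bB\bs+\bz,\qquad
\bB=[\bP_1\otimes\bh_1,\dots,\bP_K\otimes\bh_K].
\end{equation}
This is the model of \cite{xie} restricted to the selected users, with a factor
$\sqrt M$ absorbed into $\bB$. We use the following assumptions.
\begin{enumerate}
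\item Each $\bP_n\in\C^{T\times d_n}$ is fixed and has full column rank.
\item The entries of $\bH=[\bh_1,\dots,\bh_K]$ and $\bz$ are independent
$\mathcal{CN}(0,1)$ variables. The BS knows $\bH$ and the precoders.
\item The symbols are independent of $\bH$ and $\bz$. They lie in a fixed finite
constellation $\cX\subset\C\setminus\{0\}$ with at least two points and minimum
distance $l_{\min}$.
\end{enumerate}
For $S\subseteq[K]$ put $d(S)=\sum_{n\in S}d_n$, and let $L=d([K])$. The main
object of the analysis is
\begin{equation}
\Phi(\epsilon)=\Pr\{\sigma^2(\bB)\le\epsilon\},
\end{equation}
where the probability is over the channel only.

\rem\label{rem:span} Replacing $\bP_n$ by $\bP_n\bA_n$, with $\bA_n$
invertible, changes $\sigma(\bB)$ by at most a constant factor. The exponent of
$\Phi$ thus depends only on the column spaces $V_n$ of the precoders. ``Almost
every'' refers to Lebesgue measure. A statement about this exponent that holds
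for almost every choice also holds with probability one for independent Gaussian
precoders whose columns are normalized or orthonormalized.

\section{Receivers For Data Recovery}\label{receivers}
The diversity order of a failure probability $P(\rho)$ is
$\liminf_{\rho\to\infty}-\log P(\rho)/\log\rho$.

\subsection{LS Receiver}
The receiver rounds each entry of $\rho^{-1/2}\bB^\dag\by$ to $\cX$. Let $P_e$
be the probability that some symbol is wrong or that $\sigma(\bB)=0$.

\begin{lemma}\label{lem:link}
We have
\begin{equation}\label{eq:link}
c\,\Phi(1/\rho)\le P_e\le
\E\,\Phi\big(4\|\bz\|^2/(\rho\, l_{\min}^2)\big).
\end{equation}
If $\Phi(\epsilon)\le C\epsilon^a\log^C(1/\epsilon)$ for $\epsilon\le1/2$, then
$\E\,\Phi(\kappa\|\bz\|^2/\rho)$ has diversity order at least $a$ for every
$\kappa>0$.
\end{lemma}
\begin{IEEEproof}
The LS error has norm at most $\|\bz\|/(\sqrt\rho\,\sigma(\bB))$, which gives
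the upper bound. If $0<\sigma^2(\bB)\le1/\rho$, the error covariance
$(\rho\bB^H\bB)^{-1}$ has a diagonal entry of at least $1/L$. That symbol is
then wrong with probability bounded away from zero. For the last claim, let
$0\le b<a$. Then $\Phi(\epsilon)\le C\epsilon^b$ for all $\epsilon>0$, and
$\E\|\bz\|^{2b}$ is finite.
\end{IEEEproof}

\subsection{LS Receiver With Cancellation}
Let $\Lambda$ be the set of users not yet cancelled, initially $[K]$. The
receiver chooses $n\in\Lambda$ and a filter $\bW$ such that
$\sqrt\rho\,\bW\bB_\Lambda\ba=\ba_n$ for all $\ba$. The rows of the LS filter
that belong to user $n$ are one such choice. The user is decoded and cancelled
perfectly if the mean noise energy $\|\bW\|_F^2$ is at most a fixed threshold
$\theta>0$. This threshold models the strength of the channel code; the
cancellation condition in \cite[Theorem 2]{xie} is likewise derived from a bound
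on error energy. Let $P_{\rm IC}$ be the probability that no choice of order and
filters removes all users.

\subsection{LS Receiver With Support Search}
For this receiver there are $N>K$ online users, with equal packet length $d$
and independent channels as above. An unknown set $I$ of $N_a\le K$ users is
active, and the others send zero. Let $\bPi_\Lambda$ be the orthogonal projector
onto the complement of the range of $\bB_\Lambda$. The receiver chooses a set
$\Lambda$ of size $K$ that minimizes $\|\bPi_\Lambda\by\|$. It applies LS on
$\Lambda$, rounds to $\cX\cup\{0\}$, and sets all other blocks to zero. BOMP is
a greedy approximation of this search. Let $P_{\rm S}$ be the probability that
the output differs from $\bs$.

\section{Diversity Guarantees}\label{guarantees}
Define
\begin{equation}\label{eq:D}
D=\min_{\substack{\emptyset\ne S\subseteq[K]\\ 0\le r\le\min\{M,|S|-1\}}}
\Big\{(|S|-r)(M-r)+\big(rT-d(S)+1\big)^+\Big\},
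\end{equation}
where $r$ is an integer. The choice $|S|=1$, $r=0$ shows that $D\le M$. Also,
$D\ge1$ exactly when $L\le MT$.

\subsection{Optimal Diversity Of The LS Receiver}
\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(a)] For every choice of precoders, $\Phi(\epsilon)\ge c\epsilon^D$ for
$0<\epsilon\le1$.
\item[(b)] For almost every choice of precoders,
$\Phi(\epsilon)\le C\epsilon^D\log^C(1/\epsilon)$ for $0<\epsilon\le1/2$.
\end{enumerate}
Hence the largest diversity order of the LS receiver is $D$, and almost every
choice of precoders attains it.
\end{theorem}
The proof is in Appendix~\ref{app:main}.

\rem Each term of \eqref{eq:D} describes one way for $\bB$ to lose rank. First,
the channels of the users in $S$ fall into an $r$-dimensional subspace, which
imposes $(|S|-r)(M-r)$ conditions. These users then have $d(S)$ columns in a
space of dimension $rT$, and a dependence among the columns imposes
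$(rT-d(S)+1)^+$ more conditions. Part (b) says that no combination of such
events, at different scales and on different sets of users, has a smaller
exponent.

For $d_n=T$ and $K\le M$, formula \eqref{eq:D} gives the classical value
$M-K+1$. Spreading by a factor of two already removes this loss.

\begin{corollary}\label{cor:full}
Let $d_n=d$ for all $n$. If $2d\le T$ and $Kd\le MT$, then
\begin{equation}
D=\min\{M,\;MT-Kd+1\}.
\end{equation}
For $M,K\ge2$, precoders with LS diversity $M$ exist if and only if $2d\le T$
and $Kd\le MT-M+1$.
\end{corollary}
\begin{IEEEproof}
Suppose $2d\le T$ and $Kd\le MT$. Consider a term of \eqref{eq:D} with $r<M$,
and put $j=|S|-r\ge1$. If $j\ge r+1$, the term is at least $(r+1)(M-r)\ge M$.
If $j\le r$, then $rT-|S|d\ge(r-j)d\ge r-j$, so the term is at least
$j(M-r-1)+r+1\ge M$. Terms with $r=M$ occur only if $K>M$, and their minimum is
$MT-Kd+1$. If $K\le M$, that number exceeds $M$. This proves the formula.
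Finally, if $2d>T$ and $M,K\ge2$, the term with $|S|=2$ and $r=1$ equals $M-1$.
\end{IEEEproof}

\subsection{Diversity With Perfect IC}
The next theorem extends the ordering result of \cite{jiang} to precoded users.

\begin{theorem}\label{th:ic}
For every $\theta>0$, the diversity order of $P_{\rm IC}$ is at most $D$ for
every choice of precoders, and equals $D$ for almost every choice.
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:converse} in Appendix~\ref{app:main}, with probability at
least $c\epsilon^D$ there is a unit vector $\ba$ with
$\|\bB\ba\|^2\le\epsilon$ whose nonzero blocks all have norm at least $\delta$.
Here $\delta>0$ does not depend on $\epsilon$. For any order, consider the first
user $n$ with $\ba_n\ne0$. At that stage $\Lambda$ contains the block support of
$\ba$, so any filter for user $n$ satisfies
\[
\delta\le\|\ba_n\|=\sqrt\rho\,\|\bW\bB\ba\|\le\sqrt{\rho\epsilon}\,\|\bW\|_F .
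\]
With $\epsilon=\delta^2/(2\theta\rho)$ this gives $\|\bW\|_F^2\ge2\theta$. Hence
$P_{\rm IC}\ge c\rho^{-D}$ for large $\rho$. In the other direction, the LS
filters for the full set of users have
$\|\bW\|_F^2\le T/(\rho\sigma^2(\bB))$ and remain valid at every stage. Thus
$P_{\rm IC}\le\Phi(T/(\theta\rho))$, and Theorem~\ref{th:main}(b) applies.
\end{IEEEproof}

\subsection{Guarantees For Explicit Precoders}
Call a pair $(S,r)$, with $S\ne\emptyset$ and $0\le r\le M$, \emph{realizable}
if there are nonzero vectors $\bx_n\in V_n$, $n\in S$, whose span has dimension
at most $|S|-r$. This property does not involve the channel.

\begin{theorem}\label{th:rank}
For any precoders, let $D_0$ be the minimum of $(|S|-r)(M-r)$ over all
realizable pairs. Then $\Phi(\epsilon)\le C\epsilon^{D_0}\log^C(1/\epsilon)$
for $\epsilon\le1/2$, and the LS diversity order is at least $D_0$.
\end{theorem}
The proof is in Appendix~\ref{app:rank}. To apply the criterion, let $\omega$ be
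a primitive $T$-th root of unity. Take $\gamma_1,\dots,\gamma_K$ on the unit
circle with distinct $T$-th powers, for example
$\gamma_n=\exp(2\pi\sqrt{-1}\,n/(KT))$. Define
\begin{equation}\label{eq:fourier}
[\bP_n]_{\tau,i}=T^{-1/2}(\gamma_n\omega^i)^\tau,\qquad
0\le\tau<T,\quad0\le i<d.
\end{equation}
These matrices have orthonormal columns and can be applied by a fast Fourier
transform.

\begin{theorem}\label{th:explicit}
The precoders \eqref{eq:fourier} have LS diversity order $M$ whenever
\begin{equation}\label{eq:explicit}
T\ge2d+M-2\qquad\text{and}\qquad K(d+M-1)<M(T+M).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $(S,r)$ be realizable, and put $k=|S|$ and $j=k-r\ge1$. We first show that
\begin{equation}\label{eq:wronski}
rT\le k(d-1)+rj.
\end{equation}
This is clear if $j\ge T$. For $j<T$ we follow \cite{gk}. Identify
$\bx\in\C^T$ with the polynomial $\sum_\tau x_\tau\zeta^\tau$. Every element of
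$V_n$ vanishes at $\gamma_n^{-1}\omega^b$ for $1\le b\le T-d$. Take a
$j$-dimensional space containing the vectors $\bx_n$, with basis
$f_1,\dots,f_j$, and let
\[
\Omega(\zeta)=\det\big[f_a(\omega^b\zeta)\big]_{1\le a\le j,\ 0\le b<j}.
\]
A change of basis multiplies $\Omega$ by a nonzero constant. In a basis with
distinct degrees, the top coefficient of $\Omega$ is a nonzero multiple of the
Vandermonde determinant of the distinct numbers $\omega^{\deg f_a}$. Hence
$\Omega\ne0$ and $\deg\Omega\le jT-j(j+1)/2$. A basis with distinct orders of
vanishing at zero shows that $\zeta^{j(j-1)/2}$ divides $\Omega$. So $\Omega$
has at most $j(T-j)$ nonzero roots.

A basis containing $\bx_n$ shows that $\Omega(\gamma_n^{-1}\omega^b)=0$ for
$1\le b\le T-d-j+1$. These roots are distinct for distinct $(n,b)$. Therefore
$k(T-d-j+1)\le j(T-j)$, which is \eqref{eq:wronski}.

If $r=M$, then \eqref{eq:wronski} reads $k(d+M-1)\ge M(T+M)$, contrary to
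\eqref{eq:explicit}. If $r<M$ and $j\le r$, it gives $T\le2d-2+r\le2d+M-3$,
again a contradiction. Hence $r<M$ and $j\ge r+1$, so $j(M-r)\ge M$.
Theorems~\ref{th:rank} and \ref{th:main}(a) finish the proof.
\end{IEEEproof}

\rem For a fixed ratio $T/d>2$ and sufficiently long packets, condition
\eqref{eq:explicit} admits every $K<MT/d$.

\subsection{Diversity With Unknown Active Users}
Distinguishing all pairs of $K$-block-sparse complex vectors requires
$2K$ blocks to be independent, which would halve the load. For a finite
constellation the cost is much smaller.

\begin{theorem}\label{th:search}
Let $d<T$ and $p=MT-Kd\ge1$, and let $D$ be the value \eqref{eq:D} for $K$ users
of length $d$. For almost every choice of the $N$ precoders, the diversity order
of $P_{\rm S}$ is at least $\min\{D,p\}$, with equality when $N_a=K$. In
particular, if $2d\le T$ and $N_a=K$, it equals $\min\{M,MT-Kd\}$.
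\end{theorem}
\begin{IEEEproof}
Let $D'$ be the value \eqref{eq:D} for $K+1$ users with lengths
$(d,\dots,d,1)$. A set that consists of the last user and $k$ others gives the
term
\[
(k+1-r)(M-r)+(rT-kd)^+,\qquad r\le\min\{M,k\}.
\]
If $r=M$, this is at least $p$. If $r=k<M$, it is $M-r+r(T-d)\ge M$. Otherwise
it is at least $(k-r)(M-r)+(rT-kd+1)^+\ge D$. Hence $D'\ge\min\{D,p\}\ge1$.

For $\bs_n\ne0$ the linear map $\bP_n\mapsto\bx_n=\bP_n\bs_n$ is onto, so
preimages of null sets are null. There are finitely many packets and sets of
users. Thus, for almost every choice of precoders, Theorem~\ref{th:main}(b)
holds for every $\bB_\Lambda$ with $|\Lambda|=K$, and with exponent $D'$ for
every matrix $[\bB_\Lambda,\bx_n\otimes\bh_n]$ with $n\notin\Lambda$ and
$\bs_n\in\cX^d$. All these matrices have full column rank almost surely. We fix
such precoders and condition on $I$ and the packets.

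\emph{Achievability.} Errors with a selected set $\Lambda\supseteq I$ have
diversity order at least $D$, by Lemma~\ref{lem:link} and a union bound.
Suppose that the selected set $\Lambda$ omits some $n\in I$. A set containing
$I$ has residual at most $\|\bz\|$, so
\[
\sqrt\rho\,\Big\|\bPi_\Lambda\sum_{i\in I\setminus\Lambda}
\bx_i\otimes\bh_i\Big\|\le2\|\bz\|.
\]
Fix $\Lambda$, and condition on $\bz$ and on all channels except $\bh_n$.
Anderson's inequality \cite{anderson} states that translating a symmetric convex
set cannot increase its measure under a centered Gaussian law. Deleting the
terms $i\ne n$ therefore does not decrease the probability of this event. Since
$\|\bPi_\Lambda(\bx_n\otimes\bh_n)\|\ge\sigma([\bB_\Lambda,\bx_n\otimes\bh_n])$,
the event has diversity order at least $D'$ by Lemma~\ref{lem:link}.

\emph{Converse.} Let $N_a=K$. A correct output requires that $I$ be selected and
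that LS on $I$ be correct. So $P_{\rm S}\ge c\rho^{-D}$. Next, form $\Lambda$
from $I$ by replacing one user $n$ with an inactive user. Put
$\ba=\sqrt\rho\,\bPi_\Lambda(\bx_n\otimes\bh_n)$. Given $\bH_\Lambda$, this is a
centered complex Gaussian vector whose covariance almost surely has rank between
$1$ and $p$. By Fatou's lemma, $\Pr\{1\le\|\ba\|\le2\}\ge c\rho^{-p}$ for large
$\rho$.

The set $I$ is not selected if $\|\bPi_\Lambda\bz+\ba\|<\|\bPi_I\bz\|$. This
open set of vectors $\bz$ is nonempty. If the two projectors agree, it contains
$-\ba$. Otherwise it contains a large vector in
$\ker\bPi_\Lambda\setminus\ker\bPi_I$. Its Gaussian measure is thus a positive,
lower semicontinuous function of $(\bPi_I,\bPi_\Lambda,\ba)$. These triples range
over a compact set, since both projectors have rank $p$,
$\bPi_\Lambda\ba=\ba$ and $1\le\|\ba\|\le2$. The measure is therefore bounded
below, and $P_{\rm S}\ge c\rho^{-p}$.
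\end{IEEEproof}

\section{Numerical Results}\label{numerical}
The numbers in this section are evaluations of the theorems, not simulations.

\testcase Table~\ref{tab} uses the main parameters of \cite{xie}. For
comparison, time sharing divides the frame into five parts and assigns at most
$\lceil K/5\rceil$ users to each, which gives diversity $9-\lceil K/5\rceil$.
At $K=35$, the value used in most simulations of \cite{xie}, precoding raises
the diversity order of the LS step from $2$ to $8$.

\begin{table}[ht]
\caption{Diversity Orders For $(M,T,d)=(8,1000,200)$. A Dash Means That The
Theorem Does Not Apply.}\label{tab}
\centering
\begin{tabular}{lcccccccc}\hline
$K$&8&16&24&30&35&38&39&40\\\hline
Time sharing&7&5&4&3&2&1&1&1\\
Optimal precoders (Theorem~\ref{th:main})&8&8&8&8&8&8&8&1\\
Fourier precoders (Theorem~\ref{th:explicit})&8&8&8&8&8&8&--&--\\
Unknown active users (Theorem~\ref{th:search})&8&8&8&8&8&8&8&--\\\hline
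\end{tabular}
\end{table}

\testcase When $d<T<2d$, intermediate ranks in \eqref{eq:D} matter. For
$(M,T,d)=(8,300,200)$, the optimal order is $8$ for $K=1$, $7$ for
$2\le K\le10$, $4$ for $K=11$ and $1$ for $K=12$. At $K=11$ there are still
$200$ spare dimensions. The dominant failure there is that all eleven channel
vectors lie close to a common hyperplane.

\section{Discussions}\label{discussion}
\subsection{The Logarithmic Factor}
Theorem~\ref{th:main}(b) cannot in general be improved to
$\Phi(\epsilon)\le C\epsilon^D$. Take $M=T=2$, $d=1$ and $K=3$, so that $D=2$.
After a change of basis and scaling, generic precoders are $(1,0)^T$, $(0,1)^T$
and $(1,1)^T$. The squared distance of the third column of $\bB$ from the span
of the other two is $\bh_3^H\bA\bh_3$, where $\bA$ is the sum of the projectors
onto $\bh_1^\perp$ and $\bh_2^\perp$. Given $\bA$, this is at most $\epsilon$
with probability asymptotic to $\epsilon^2/(2\det\bA)$. The variable $\det\bA$
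is the squared sine of the angle between $\bh_1$ and $\bh_2$, so it is uniform
on $[0,1]$. Fatou's lemma gives $\Phi(\epsilon)/\epsilon^2\to\infty$.

\subsection{Scope Of The Guarantees}
The theorems concern slopes at high SNR for fixed dimensions. Their constants
depend on the precoders and can be poor, for instance when two offsets in
\eqref{eq:fourier} are close. The converse covers complex-linear precoders and
zero-forcing filters. It does not cover regularized filters with coding, whose
diversity can depend on the rate \cite{kumar,mehana}. Theorem~\ref{th:search}
concerns exhaustive search and makes no claim about the greedy selection in
BOMP.

\section{Conclusion}\label{conclusion}
We determined the optimal diversity order of LS detection for the
block-precoded uplink. Once packets occupy at most half a frame, suitable fixed
precoders let zero-forcing keep the single-user diversity until only $M-1$
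signal dimensions remain unused. Almost all precoders have this property, and
explicit Fourier precoders come close to it. Ordered cancellation does not
improve the exponent, and searching for the active users lowers it by at most
one.

\appendices
\section{Proof of Theorem~\ref{th:main}}\label{app:main}
We use two standard results.

\begin{result}\label{res:det}
(See \cite[Proposition 12.2]{harris} and \cite[Proposition I.7.1]{hartshorne}.)
Let the entries of an $a\times b$ matrix be polynomials on $\C^q$. If the set
where its rank is less than $b$ is nonempty, then each irreducible component of
that set has codimension at most $(a-b+1)^+$.
\end{result}

\begin{result}\label{res:qr}
(See \cite[Lemma 2.1]{tulino}.) Let $m=\min\{M,K\}$. Write $\bH=\bQ\bR$, where
$\bQ$ has $m$ orthonormal columns and $\bR$ is upper trapezoidal with positive
diagonal. The variables $|R_{in}|^2$, $i\le\min\{n,m\}$, are independent gamma
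variables of unit scale. Their shapes are $\alpha_{ii}=M-i+1$ and
$\alpha_{in}=1$ for $i<n$. In particular,
$\Pr\{|R_{in}|^2\le x\}\le\min\{1,x\}^{\alpha_{in}}$.
\end{result}
For $K>M$, Result~\ref{res:qr} follows from the square case by unitary
invariance of the last $K-M$ columns.

The first lemma contains part (a) of the theorem.

\begin{lemma}\label{lem:converse}
For any precoders there are $c,\delta>0$ with the following property. For
$0<\epsilon\le1$, with probability at least $c\epsilon^D$, there is a unit
vector $\ba$ with $\|\bB\ba\|^2\le\epsilon$ whose nonzero blocks all have norm
at least $\delta$.
\end{lemma}
\begin{IEEEproof}
Let $(S,r)$ attain \eqref{eq:D}, and put $k=|S|$. Consider the channels with
$\bH_S=\bA[\bI_r,\bC]$, where $\bA\in\C^{M\times r}$ has rank $r$ and
$\bC\in\C^{r\times(k-r)}$. For $r=0$ this means $\bH_S=0$. These channels form a
complex submanifold of codimension $(k-r)(M-r)$, with coordinates $\bA$, $\bC$
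and the channels outside $S$.

Let $\bc_n$ be the columns of $[\bI_r,\bC]$. Then
$\bB_S=(\bI_T\otimes\bA)[\bP_n\otimes\bc_n]_{n\in S}$. The second factor has
size $rT\times d(S)$. It has a zero column at $\bC=0$, because $r<k$. Apply
Result~\ref{res:det} and take the smooth points of one component. This gives a
nonempty complex submanifold $Z\subset\C^{M\times K}$ of codimension at most $D$
on which $\sigma(\bB)=0$.

Let $Z_\delta$ be the part of $Z$ where $\bB$ has a unit kernel vector whose
nonzero blocks have norm at least $\delta$. By compactness of the set of such
vectors, $Z_\delta$ is closed in $Z$. Since $Z=\bigcup_{i\ge1}Z_{1/i}$, Baire's
theorem shows that some $Z_\delta$ contains a nonempty open piece of $Z$. This
piece is locally the graph of a holomorphic map with at most $D$ components.
Its $\eta$-neighborhood therefore has Gaussian measure at least $c\eta^{2D}$ for
$\eta\le1$. As $\bB$ is linear in $\bH$, it suffices to take $\eta$ to be a small
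multiple of $\sqrt\epsilon$.
\end{IEEEproof}

For part (b), we compare two estimates of the volume of approximate kernel
vectors. A small singular value forces this volume to be large, while its mean
over random precoders is small.

By Remark~\ref{rem:span}, we may assume that each $\bP_n$ has orthonormal
columns. Let $\epsilon=2^{-\ell}$ with an integer $\ell\ge2$. We write
$x\lesssim y$ if $x\le C\ell^Cy$. In the rest of this appendix, the constants in
this notation depend only on the dimensions. Put $\Gamma=2M\ell$ and
$\cH=\{\bH:\|\bH\|_F^2\le\Gamma\}$. Then
\begin{equation}\label{eq:trunc}
\Pr\{\bH\notin\cH\}\le e^{-\Gamma/2}\,\E\, e^{\|\bH\|_F^2/2}\le2^{MK}2^{-M\ell}.
\end{equation}
The approximate kernel vectors form the set
\[
\cA=\{\bs\in\C^L:\ 2^\ell/9\le\|\bs\|^2\le2^\ell,\ \|\bB\bs\|\le1\}.
\]
The \emph{profile} of $\bs$ is $u=(u_1,\dots,u_K)$, where $u_n$ is the least
nonnegative integer with $\|\bs_n\|^2\le2^{u_n}$. Put $t^*=\max_nu_n$. Every
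vector in $\cA$ has its profile in
\[
\cU=\{u\in\{0,\dots,\ell\}^K:\ t^*\ge\ell-\log_2(9K)\}.
\]
Let $\cA_u$ be the part of $\cA$ with profile $u$.

For a given $u$, apply Gram--Schmidt with pivoting to the vectors
$2^{u_n/2}\bh_n$. At each of the $m$ steps, choose the remaining vector farthest
from the span of those already chosen. Break ties, and order any unused vectors,
by index. Call the resulting order $\pi$, and label the users in this order when
working with $u$. With $\bH=\bQ\bR$, put $\bF=\bR\diag(2^{u_n/2})$. Pivoting
gives
\begin{equation}\label{eq:pivot}
|F_{11}|\ge\dots\ge|F_{mm}|,\qquad |F_{in}|\le|F_{ii}|\quad\text{for all }i,n.
\end{equation}
Let $v_i$ be the least nonnegative integer with $|F_{ii}|^2\le2^{v_i}$. We call
$(\pi,v)$ the \emph{type} of $\bH$ for $u$. On $\cH$ we have
$v_i\le\ell+\lceil\log_2\Gamma\rceil$, so the number of triples $(u,\pi,v)$ that
occur is $\lesssim1$. For each \emph{level} $t\in[t^*]$, define
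\[
S_t=\{n:u_n\ge t\},\qquad r_t=|\{i:v_i\ge t\}|,\qquad e_t=r_tT-d(S_t)+1.
\]
These depend only on the triple. Sums over $t$ run over $[t^*]$ unless stated
otherwise.

\begin{lemma}\label{lem:type}
For a fixed triple $(u,\pi,v)$, the probability that $\bH$ has type $(\pi,v)$
for $u$ is at most $2^{-\sum_t(|S_t|-r_t)^+(M-r_t)}$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:pivot}, on this event the QR decomposition in the fixed order $\pi$
satisfies $|R_{in}|^2\le2^{v_i-u_n}$. By Result~\ref{res:qr}, this has
probability at most $2^{-\sum_{i,n}\alpha_{in}(u_n-v_i)^+}$. Since $v$ is
nonincreasing, $(u_n-v_i)^+$ counts the levels $t$ with $n\in S_t$ and $i>r_t$.
For every $n>r_t$,
\[
\sum_{i=r_t+1}^{\min\{n,m\}}\alpha_{in}=M-r_t .
\]
At least $(|S_t|-r_t)^+$ elements of $S_t$ exceed $r_t$, and the bound follows.
\end{IEEEproof}

\begin{lemma}\label{lem:structure}
Fix $\delta>0$. Let $\bH\in\cH$ and $\bs\in\cA_u$, and let $\bX$ have rows
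$2^{-u_n/2}(\bP_n\bs_n)^T$. For all but $C_\delta\log\ell$ levels $t$, there is
an $r_t$-dimensional space of row vectors $\ba\in\C^{S_t}$ on which
\[
\|\ba\bX_{S_t}\|\le\delta\|\ba\|.
\]
Here $\bX_{S_t}$ consists of the rows in $S_t$, and $C_\delta$ depends only on
$\delta$ and the dimensions. In particular, $r_t<|S_t|$ for all but
$C_{1/2}\log\ell$ levels.
\end{lemma}
\begin{IEEEproof}
Let $\eta>0$ be a small constant and $g=\lceil\log_2(\Gamma/\eta^2)\rceil$.
Discard the levels with $t\le v_i<t+g$ for some $i$. There are at most $Mg$ of
them. At a remaining level, write $S=S_t$ and $r=r_t$. We may assume $r\ge1$.
Then $|F_{ii}|^2>2^{t+g-1}$ for $i\le r$.

Let $\bU$ consist of the first $r$ rows of $\bF$, each divided by its diagonal
entry. Its first $r$ columns form a unit triangular matrix with entries of
modulus at most one. The inverse of that matrix has absolute row and column
sums at most $2^{r-1}$. Hence $\|\bb\bU\|\ge2^{-M}\|\bb\|$ for all row vectors
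$\bb\in\C^r$.

For $n\notin S$ we have $|F_{in}|^2\le\Gamma2^{t-1}$, so $|U_{in}|\le\eta$.
Also $\|\bF\bX\|_F=\|\bB\bs\|\le1$, so $\|\bU\bX\|_F\le\eta$. Every row of $\bX$
has norm at most one. With $\bU_S$ denoting the columns in $S$, it follows that
\[
\|\bb\bU_S\|\ge(2^{-M}-\sqrt{MK}\,\eta)\|\bb\|,\qquad
\|\bb\bU_S\bX_S\|\le(1+K\sqrt M)\,\eta\|\bb\|.
\]
For small enough $\eta$, the row space of $\bU_S$ has the required property.
Finally, the rows of $\bX_S$ have norm greater than $2^{-1/2}$. For
$\delta=1/2$ the space therefore contains no coordinate vector, so $r<|S|$.
\end{IEEEproof}

For $w\in\mathbb Z^K$ define
$\Theta(w)=\det(\bI_M+\sum_n2^{w_n}\bh_n\bh_n^H)$.

\begin{lemma}\label{lem:upper}
Fix $\bH\in\cH$ and $u\in\cU$. If the precoders are independent and uniformly
distributed among the matrices with orthonormal columns, then
\[
\E_{\bP}\vol(\cA_u)\lesssim2^{\ell-\sum_te_t}.
\]
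\end{lemma}
\begin{IEEEproof}
The vectors with profile $u$ form a product of balls and shells, of volume at
most $C2^{\sum_nd_nu_n}=C2^{\sum_td(S_t)}$. Draw $\bs$ uniformly from this
product, independently of the precoders, and define $\bX$ as in
Lemma~\ref{lem:structure}. The rows of $\bX$ are independent.

If $u_n\ge1$, row $n$ has a uniform direction and an independent norm with
bounded density on $(2^{-1/2},1]$. It thus has a bounded density on the unit
ball of $\C^T$, and its law does not depend on $u_n$. If $u_n=0$, replace row
$n$ by an independent uniform point of that ball. These replacements change
$\|\bF\bX\|_F$ by at most $2K\sqrt\Gamma$. The new matrix has a density at most
$C$ times that of a $K\times T$ matrix $\bG$ with independent
$\mathcal{CN}(0,1)$ entries. With $\beta=(1+2K\sqrt\Gamma)^2$, we obtain
\begin{align*}
\Pr\{\|\bB\bs\|\le1\}&\le C\Pr\{\|\bF\bG\|_F^2\le\beta\}
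\le C\,\E\,e^{-\|\bF\bG\|_F^2/\beta}\\
&=C\det(\bI+\bF^H\bF/\beta)^{-T}\lesssim\Theta(u)^{-T}.
\end{align*}
Now $\Theta(u)=\det(\bI+\bF^H\bF)$ is at least the leading principal minor of
$\bF^H\bF$ of order $r_1$. Hence
\[
\Theta(u)\ge\prod_{i\le r_1}|F_{ii}|^2\ge2^{-M+\sum_iv_i}\ge2^{-M+\sum_tr_t}.
\]
The mean volume is therefore
$\lesssim2^{\sum_t(d(S_t)-r_tT)}=2^{t^*-\sum_te_t}$, and $t^*\le\ell$.
\end{IEEEproof}

The lower estimate uses only the levels with $e_t<0$. This produces the positive
part in \eqref{eq:D}.

\begin{lemma}\label{lem:lower}
Let $\bH\in\cH$ and $\sigma^2(\bB)\le2^{-\ell}$. Then for every $u\in\cU$, with
$J=\{t\in[t^*]:e_t<0\}$,
\[
\vol(\cA)\gtrsim2^{\ell-\sum_{t\in J}e_t}.
\]
\end{lemma}
\begin{IEEEproof}
Choose $\bs_0$ with $\|\bs_0\|^2=2^\ell$ and $\|\bB\bs_0\|\le1$. The ellipsoid
$\cE=\{\bs:2^{-\ell}\|\bs\|^2+\|\bB\bs\|^2\le1\}$ satisfies
$\frac23\bs_0+\frac13\cE\subseteq\cA$. So
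\begin{equation}\label{eq:ellipsoid}
\vol(\cA)\ge c\det(2^{-\ell}\bI+\bB^H\bB)^{-1}.
\end{equation}
Put $\phi(x)=|\{t\in J:t\le x\}|$ and $w_n=\phi(u_n)$. Let $\bDe$ be block
diagonal with blocks $2^{w_n}\bI_{d_n}$. Then
\begin{align}
\det(2^{-\ell}\bI+\bB^H\bB)
&\le2^{1+|J|-\ell}\det(2^{-|J|}\bI+\bB^H\bB)\notag\\
&\le2^{1+|J|-\ell}\det(\bDe^{-1}+\bB^H\bB)\notag\\
&=2^{1+|J|-\ell-\sum_{t\in J}d(S_t)}\det(\bI+\bB\bDe\bB^H)\notag\\
&\le2^{1+|J|-\ell-\sum_{t\in J}d(S_t)}\,\Theta(w)^T.\label{eq:chain}
\end{align}
The first line uses $\sigma^2(\bB)\le2^{-\ell}$ for the smallest eigenvalue and
$|J|\le\ell$ for the others. The second uses $w_n\le|J|$. The last uses
\[
\bB\bDe\bB^H=\sum_n2^{w_n}\bP_n\bP_n^H\otimes\bh_n\bh_n^H
\preceq\bI_T\otimes\sum_n2^{w_n}\bh_n\bh_n^H .
\]

It remains to bound $\Theta(w)$. By \eqref{eq:pivot},
\[
|R_{in}|^2\le\min\{\Gamma,2^{v_i-u_n}\}\le\Gamma2^{-(u_n-v_i)^+}.
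\]
Since $\phi(u_n)-\phi(v_i)\le(u_n-v_i)^+$, we get
$2^{w_n}|R_{in}|^2\le\Gamma2^{\phi(v_i)}$. Hadamard's inequality now gives
\[
\Theta(w)=\det\big(\bI_m+\bR\diag(2^{w_n})\bR^H\big)
\le\prod_{i=1}^m\big(1+K\Gamma2^{\phi(v_i)}\big)
\lesssim2^{\sum_{t\in J}r_t}.
\]
Substituting this into \eqref{eq:chain} and \eqref{eq:ellipsoid} proves the
lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Part (a) follows from Lemma~\ref{lem:converse}. For part (b), draw the
precoders as in Lemma~\ref{lem:upper}. Call a triple $(u,\pi,v)$
\emph{admissible} if $r_t<|S_t|$ at all but $C_{1/2}\log\ell$ levels.

Fix $\bH\in\cH$ and suppose that $\sigma^2(\bB)\le2^{-\ell}$. Some $u\in\cU$ has
$\vol(\cA_u)\ge\vol(\cA)/|\cU|$. Lemma~\ref{lem:lower}, applied to this $u$,
gives
\begin{equation}\label{eq:large}
\vol(\cA_u)\gtrsim2^{\ell-\sum_t\min\{e_t,0\}}.
\end{equation}
In particular $\cA_u$ is nonempty, so the triple is admissible by
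Lemma~\ref{lem:structure}. For fixed $\bH$ and $u$, the right side of
\eqref{eq:large} does not depend on the precoders. By Lemma~\ref{lem:upper} and
Markov's inequality, \eqref{eq:large} has probability
$\lesssim2^{-\sum_te_t^+}$ over the precoders.

Sum over $u$ and average over $\bH$. By Lemma~\ref{lem:type} and
\eqref{eq:trunc},
\[
\E_{\bP}\Phi(2^{-\ell})\lesssim2^{-M\ell}+
\sum_{(u,\pi,v)\ \rm admissible}2^{-\sum_t[(|S_t|-r_t)^+(M-r_t)+e_t^+]}.
\]
Every bracket is nonnegative. When $r_t<|S_t|$, the bracket is a term of
\eqref{eq:D} and so is at least $D$. An admissible triple has at least
$\ell-C\log\ell$ such levels. The number of triples is $\lesssim1$ and $D\le M$,
so
\[
\E_{\bP}\Phi(2^{-\ell})\le C\ell^C2^{-D\ell}.
\]
The series $\sum_{\ell\ge2}\ell^{-C-2}2^{D\ell}\Phi(2^{-\ell})$ thus has finite
mean, and its terms are bounded for almost all precoders. Monotonicity of $\Phi$
extends the bound to all $\epsilon\le1/2$. Orthonormalizing a Gaussian matrix
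gives the uniform distribution used here, so Remark~\ref{rem:span} transfers the
statement to Lebesgue measure. Lemma~\ref{lem:link} then gives the diversity
order.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:rank}}\label{app:rank}
We keep the notation of Appendix~\ref{app:main}. The precoders are now fixed,
and constants may depend on them.

Let $(S,r)$ be a pair with $r\le|S|$ that is not realizable. Consider the
matrices with rows $\bx_n^T$, $n\in S$, where $\bx_n\in V_n$ and
$1/2\le\|\bx_n\|^2\le1$. They form a compact set, and each has rank greater than
$|S|-r$. Their $(|S|-r+1)$-th largest singular value is therefore bounded below
by a positive constant. Choose $\delta>0$ smaller than all of these finitely
many constants. By the min-max principle, none of these matrices $\bX_S$
satisfies $\|\ba\bX_S\|\le\delta\|\ba\|$ on an $r$-dimensional space.

Suppose that $\bH\in\cH$ and $\sigma^2(\bB)\le2^{-\ell}$. Then $\cA_u$ is
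nonempty for some $u\in\cU$. By Lemma~\ref{lem:structure} and the choice of
$\delta$, the pair $(S_t,r_t)$ is realizable at all but $C\log\ell$ levels. For
a triple $(u,\pi,v)$ with this property, Lemma~\ref{lem:type} bounds the
probability of the type by $2^{-D_0(\ell-C\log\ell)}$. We have $D_0\le M$,
because a single user with $r=0$ is realizable. Summing over the triples and
adding \eqref{eq:trunc} gives $\Phi(2^{-\ell})\le C\ell^C2^{-D_0\ell}$.
Monotonicity of $\Phi$ and Lemma~\ref{lem:link} complete the proof.
\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{xie} R.~Xie, H.~Yin, X.~Chen, and Z.~Wang, ``Multiple access for small
packets based on precoding and sparsity-aware detection,'' arXiv:1409.1513,
2014.
\bibitem{winters} J.~H. Winters, J.~Salz, and R.~D. Gitlin, ``The impact of
antenna diversity on the capacity of wireless communication systems,''
\emph{IEEE Trans. Commun.}, vol.~42, 1994.
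\bibitem{jiang} Y.~Jiang, M.~K. Varanasi, and J.~Li, ``Performance analysis of
ZF and MMSE equalizers for MIMO systems: An in-depth study of the high SNR
regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{kumar} K.~R. Kumar, G.~Caire, and A.~L. Moustakas, ``Asymptotic
performance of linear receivers in MIMO fading channels,'' \emph{IEEE Trans.
Inf. Theory}, vol.~55, 2009.
\bibitem{mehana} A.~H. Mehana and A.~Nosratinia, ``Diversity of MMSE MIMO
receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{liu} J.~Liu, J.-K. Zhang, and K.~M. Wong, ``Full diversity codes for
MISO systems equipped with linear or ML detectors,'' \emph{IEEE Trans. Inf.
Theory}, vol.~54, 2008.
\bibitem{shang} Y.~Shang and X.-G. Xia, ``Space-time block codes achieving full
diversity with linear receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~54,
2008.
\bibitem{kazem} J.~Kazemitabar and H.~Jafarkhani, ``Performance analysis of
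multiple antenna multi-user detection,'' arXiv:0806.0838, 2008.
\bibitem{ismail} A.~Ismail and M.-S. Alouini, ``On low-complexity
full-diversity detection in multi-user MIMO multiple-access channels,''
arXiv:1401.4834, 2014.
\bibitem{ganji} M.~Ganji and H.~Jafarkhani, ``Interference mitigation using
asynchronous transmission and sampling diversity,'' arXiv:1609.07032, 2016.
\bibitem{taher} M.~Taherzadeh, A.~Mobasher, and A.~K. Khandani, ``LLL reduction
achieves the receive diversity in MIMO decoding,'' \emph{IEEE Trans. Inf.
Theory}, vol.~53, 2007.
\bibitem{zhan} J.~Zhan, B.~Nazer, U.~Erez, and M.~Gastpar, ``Integer-forcing
linear receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{hanly} S.~V. Hanly and D.~N.~C. Tse, ``Resource pooling and effective
bandwidths in CDMA networks with multiuser receivers and spatial diversity,''
\emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
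\bibitem{bhaskara} A.~Bhaskara, M.~Charikar, A.~Moitra, and A.~Vijayaraghavan,
``Smoothed analysis of tensor decompositions,'' in \emph{Proc. ACM STOC}, 2014.
\bibitem{zheng} L.~Zheng and D.~N.~C. Tse, ``Diversity and multiplexing: A
fundamental tradeoff in multiple-antenna channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~49, 2003.
\bibitem{gk} V.~Guruswami and S.~Kopparty, ``Explicit subspace designs,''
\emph{Combinatorica}, vol.~36, 2016.
\bibitem{anderson} T.~W. Anderson, ``The integral of a symmetric unimodal
function over a symmetric convex set and some probability inequalities,''
\emph{Proc. Amer. Math. Soc.}, vol.~6, 1955.
\bibitem{harris} J.~Harris, \emph{Algebraic Geometry: A First Course}.
Springer, 1992.
\bibitem{hartshorne} R.~Hartshorne, \emph{Algebraic Geometry}. Springer, 1977.
\bibitem{tulino} A.~M. Tulino and S.~Verd\'u, \emph{Random Matrix Theory and
Wireless Communications}. Now Publishers, 2004.
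\end{thebibliography}
\end{document}
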